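# Preference Bandits without a Utility: The Cost of Learning the Stackelberg Game

Claude

*Autonomous unpublished manuscript*

## Abstract

The MaxMinLCB algorithm of Pásztor, Kassraie and Krause selects duels by solving a Leader–Follower game whose payoff comes from a difference of utilities. This game remains meaningful for intransitive preferences, which have no utility. We ask how hard it is to learn the game when the preference logit is only assumed to lie in a Matérn-$\nu$ RKHS over pairs of actions from $[0,1]^d$. We show that the information gain $\gamma_T$ does not govern this problem: for every $\nu$ and $d$, our algorithm has regret polynomially smaller than $\sqrt{\gamma_T T}$. If $d\le4$ or $\nu\le2$, the minimax regret is
$$\tilde\Theta\Big(T^{\frac{\nu+d}{2\nu+d}}+T^{\frac{2\nu+5d}{4\nu+6d}}\Big).$$
In the remaining cases we determine the exponent to within $1/(16d)$, and show that this formula can fail because of the geometry of the Follower's best responses. The upper bound also improves the known rate for max-min Bayesian optimization with Matérn kernels.

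## 1 Introduction

In a dueling bandit, a learner proposes two actions and observes which of them is preferred. On continuous domains, the theory usually explains these outcomes by a latent utility $f$. However, comparisons pooled over several people may contain cycles, and then no utility can describe them.

Pásztor et al. (2024) choose the two actions through a zero-sum Stackelberg game. A Leader commits to an action, and a Follower answers with its strongest rival. In their work the game is a tool for maximizing $f$, and its payoff $h(x,y)=f(x)-f(y)$ is estimated with a kernel on pairs. Yet the game can be stated for any payoff $h$. Its solution is the action whose worst defeat is mildest.

We take this solution as the target, keep the kernel on pairs, and drop the utility. How hard is the game to learn? Each player searches a $d$-dimensional set, while the payoff depends on $2d$ variables. Existing analyses control the payoff uniformly over pairs and so pay for all $2d$ dimensions.

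This turns out to be unnecessary. A narrow dip in $h$ can hide anywhere among the pairs, but it spoils only a few Leader actions. Misleading the Leader everywhere takes many dips, and an RKHS norm charges for each of them. We therefore solve a coarse model of the game, audit its solution, and refine the model only where needed.

**Contributions.**

- We propose MaxMinAudit, whose regret and sample complexity are polynomially below the information-gain rate for every Matérn kernel (Theorem 4).
- We bound the size of an approximate best-response graph of any Sobolev payoff (Theorem 3). This may be of independent interest.
- We prove lower bounds that match whenever $d\le4$ or $\nu\le2$, and that reveal a third regime for $d\ge5$ (Theorem 5 and Corollary 6). A small gap remains when $d\ge5$ and $\nu>2$.
- We show that non-adaptive designs cannot beat the information-gain rate (Proposition 7).

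## 2 Related Work

For kernelized utilities, Pásztor et al. (2024) prove $O(\gamma_T\sqrt T)$ dueling regret, which Kayal et al. (2025) improve to $\tilde O(\sqrt{\gamma_TT})$. Ben Yahmed et al. (2026) study general utility classes. In single-agent kernel bandits the order $\sqrt{\gamma_TT}$ is unimprovable up to logarithms (Scarlett et al., 2017; Ma and Scarlett, 2026).

Without a utility, a common target is a mixed Nash equilibrium (Dudík et al., 2015). Pásztor et al. (2025) propose the Stackelberg solution as an alternative and compute it from a given preference model. Garivier et al. (2016) study how to identify a maximin action in a finite game. Ito et al. (2026) compete with the maximin value against an opponent that the learner does not control.

Closest to our work is StableOpt (Bogunovic et al., 2018), which solves $\max_x\min_yh(x,y)$ in an RKHS to accuracy $\tilde O(\gamma_T/\sqrt T)$. Their lower bound concerns payoffs of the form $f(x+y)$. The non-adaptive design of Vakili et al. (2021a) estimates $h$ uniformly to accuracy $\tilde O(\sqrt{\gamma_T/T})$, and hence solves the game at that rate. This is the best previous guarantee that we know of.

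We rely on several existing tools. These are local polynomial models for bandits (Liu et al., 2021), barycentric spanners (Awerbuch and Kleinberg, 2008), and adaptive partitions (Birman and Solomyak, 1967). Our covering bound combines the parametrization of Minty (1962), used much as in the polytope approximation of Dudley (1974), with the Yomdin–Gromov lemma (Binyamini and Novikov, 2021). Our lower bounds are built from bump functions, as in Scarlett et al. (2017).

## 3 Problem Setting

Let $\mathcal X=[0,1]^d$. At step $t$ the agent selects a Leader action $x_t$ and a Follower action $y_t$. It observes an independent bit indicating whether $x_t\succ y_t$, where
$$\mathbb P(x\succ y)=s(h(x,y)),\qquad s(u)=(1+e^{-u})^{-1},\qquad h(x,y)=-h(y,x).$$
Define $v(x)=\min_yh(x,y)$ and $v^\star=\max_xv(x)$. We measure performance by the *Stackelberg regret*
$$R^{\rm S}(T)=\frac12\sum_{t=1}^T\Big(\big[s(v^\star)-s(v(x_t))\big]+\big[s(h(x_t,y_t))-s(v(x_t))\big]\Big).$$
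The two brackets are the nonnegative suboptimalities of the Leader and the Follower. If $h(x,y)=f(x)-f(y)$, the first equals $\mathbb P(x^\star\succ x_t)-1/2$, and the second is within constant factors of $\mathbb P(x^\star\succ y_t)-1/2$. Thus, when a utility exists, $R^{\rm S}$ is equivalent to the usual dueling regret.

We assume $\|h\|_k\le B$, where $k$ is the Matérn kernel of smoothness $\nu>0$ on $\mathcal X^2\subset\mathbb R^{2d}$, with $k(z,z)=1$. Then $|h|\le B$, and we set $\kappa=1/\dot s(B)$. The RKHS is the Sobolev space $H^m(\mathcal X^2)$ of order $m=\nu+d$, with an equivalent norm (Kanagawa et al., 2018). The dueling kernel of Pásztor et al. (2024) is the antisymmetrization of an additive kernel on pairs. Our model replaces that additive kernel by a joint one.

The parameters $d,\nu,B$, the lengthscale and the horizon $T$ are known. Constants $c,C$ depend only on the first four. The notation $\tilde O$ also hides powers of logarithms of $T$, of the inverse accuracy, and of the inverse failure probability $1/\delta$.

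We describe rates by an exponent $a$, meaning $\epsilon^{-2-a}$ duels for accuracy $\epsilon$ and regret $T^{(1+a)/(2+a)}$. Maximizing a Matérn-$\nu$ function on $\mathcal X$ has exponent $d/\nu$. On pairs, $\gamma_T$ has order $T^{d/(\nu+d)}$ up to logarithms (Vakili et al., 2021b), so $\sqrt{\gamma_TT}$ corresponds to the exponent $2d/\nu$.

## 4 Row-wise Confidence Bounds

As a warm-up, we show that a coarse model of $h$ is much more accurate for a typical Leader action than for the worst one.

We call a Leader action a *row* and a closed dyadic cube in $\mathcal X$ a *block*. A *cell* is a product of two blocks of equal side. Let $\Pi$ be the space of polynomials of degree less than $m$ in $2d$ variables, and let $D=\dim\Pi$. The *bias* of a block $I$ is
$$\eta(I)=(D+1)\max_J\ \min_{p\in\Pi}\ \sup_{I\times J}|h-p|,$$
where $J$ ranges over the blocks with the same side as $I$.

**Proposition 1.** *If $I'\subset I$, then $\eta(I')\le\eta(I)$. There is a known constant $M\ge1$ such that, for every dyadic $r$,*
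$$\sum_{I\text{ of side }r}\eta(I)^2\le M^2r^{2\nu}.\tag{1}$$

One block may have bias of order $r^\nu$. The root mean square over all $r^{-d}$ blocks is only $O(r^{\nu+d/2})$.

For a finite set of pairs $A$, none on a cell boundary, the routine **Estimate**$(A,r,\xi)$ treats each cell $Q$ of side $r$ that meets $A$ as follows.

1. Choose at most $D$ points $z_i\in A\cap Q$ such that every $z\in A\cap Q$ has coefficients $c_i(z)\in[-1,1]$ with $p(z)=\sum_ic_i(z)p(z_i)$ for all $p\in\Pi$.
2. Play each $z_i$ for $\lceil\frac12(\kappa D/\xi)^2\log(2T/\delta)\rceil$ steps. Clip its winning frequency to $[s(-B),s(B)]$ and apply $s^{-1}$ to obtain $\hat h_i$.
3. Set $\hat h(z)=\sum_ic_i(z)\hat h_i$.

**Proposition 2.** *With probability at least $1-\delta$, every call completed within the horizon satisfies*
$$|\hat h(x,y)-h(x,y)|\le\xi+\eta(I)\qquad\text{for all }(x,y)\in A,\tag{2}$$
*where $I$ is the block of side $r$ that contains $x$.*

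Both proofs are in Appendix A. The learner does not know $\eta(I)$, so it cannot use (2) directly as a confidence interval. It will instead detect large biases through failed audits.

## 5 Main Results: Learning the Stackelberg Game

An accuracy $\zeta\in\{1,\frac12,\frac14,\dots\}$ determines two dyadic side lengths $\rho\le r_0\le1$.

- The *fine* side $\rho$ is the largest one with $M\rho^\nu\le\zeta$. Every block of this side has bias at most $\zeta$.
- The *coarse* side $r_0$ is the smallest one with $r_0\ge\zeta^{2/(2\nu+d)}$. A typical block of this side has bias $O(\zeta)$.

Write $\nu_+=\max\{\nu-2,0\}$. Our lower and upper bounds have the exponents $a$ and $\bar a$, defined by
$$b=\frac d\nu\Big(1+\frac{\nu_+}{\nu+d}\Big),\qquad \bar b=\frac d\nu\Big(1+\frac{\nu_+}{\nu_++d}\Big),$$
$$a=\max\Big\{\frac{4d}{2\nu+d},\,b\Big\},\qquad\bar a=\max\Big\{\frac{4d}{2\nu+d},\,\bar b\Big\}.$$
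They always satisfy $d/\nu\le a\le\bar a<2d/\nu$.

### 5.1 The Size of the Best-Response Graph

To certify that no Leader action is good, we check one response to every action at the fine scale. Best responses can be discontinuous, so they could conceivably visit all $\rho^{-2d}$ fine cells. Approximate best responses can be chosen to visit far fewer.

**Theorem 3 (Covering the best responses).** *There is a family of $\tilde O(\zeta^{-\bar b})$ cells of side $\rho$ with the following property. For every $x\in\mathcal X$, one of these cells contains a pair $(x,y)$ with $h(x,y)\le v(x)+\zeta/2$.*

**Proof Sketch.** For $\nu\le2$, we group the rows by the value of $x-\theta\nabla_xh(x,y(x))$, where $y(x)$ is a best response and $\theta$ is a suitable step size. Rows in one group are close and can share a response. For $\nu>2$, we write $h$ locally as a polynomial plus a term that is small in $C^2$. The Yomdin–Gromov lemma gives coordinates in which the polynomial is also small in $C^2$, and we group the rows in those coordinates. The proof is in Appendix B.

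### 5.2 Action Selection Strategy

The algorithm works on the grid $G$ of centers of the blocks of side $2^{-n}$. We take $n=O(\log T)$ large enough that, for every accuracy $\zeta$ used below, $2^{-n}\le\rho$ and rounding an action changes $h$ by at most $\min\{\zeta/2,1/T\}$. This is possible because $h$ is Hölder continuous.

The basic routine compares rows with a threshold $\tau$. It stops sampling a pair as soon as the comparison looks clear.

> **Algorithm 1: Scan**$(A,r,\tau)$
>
> For $\xi=1,\frac12,\dots,\zeta$:
> 1. Compute $\hat h$ by Estimate$(A,r,\xi)$.
> 2. Declare a row *refuted* if one of its pairs in $A$ has $\hat h\le\tau-7\xi$. Record all its pairs in $A$ with $\hat h\le\tau-2\xi$ as *witnesses*, and delete the row from $A$.
> 3. Delete from $A$ all pairs with $\hat h\ge\tau+2\xi$.
>
> Rows that are never refuted *pass*.

The next routine decides, up to an error $\epsilon$, whether $v^\star$ exceeds $\tau$. It uses the largest dyadic accuracy $\zeta=\zeta(\epsilon)$ with $10\zeta(1+\log_2(1/\rho))\le\epsilon$, so that $\zeta=\tilde\Theta(\epsilon)$. To *split* a block is to add its $2^d$ children to the queue.

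> **Algorithm 2: Test**$(\tau,\epsilon)$
>
> Place all blocks of side $r_0$ in a queue. While it is nonempty, remove a block $I$, of side $r$, and proceed as follows.
> 1. Run Scan$((I\cap G)\times G,r,\tau)$.
> 2. *Audit the Leader.* If some row passes, choose one such row $x$. For $\ell=1,\dots,\log_2(r/\rho)$, run Scan$(\{x\}\times G,2^{-\ell}r,\tau-10\ell\zeta)$. At the first refutation, end the audit and split $I$. If there is no refutation, **return** $x$.
> 3. *Audit the Follower.* If no row passes in step 1, use greedy set cover to choose cells of side $\rho$ that contain a witness for every row.
>    - If more than $r^{-d}(1+\log|G|)$ cells are chosen, split $I$.
>    - Otherwise, let $A$ consist of one witness per row from these cells, and run Scan$(A,\rho,\tau+10\zeta)$. Discard $I$ if all rows are refuted, and split it otherwise.
>
> When the queue is empty, **return** "none".

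> **Algorithm 3: MaxMinAudit**, with target $\epsilon_\star\in[1/T,1]$
>
> 1. Set $[l,u]=[-B,B]$ and pick any $\hat x\in G$.
> 2. While $u-l>\epsilon_\star$, run Test$(\tau,\epsilon)$ with $\tau=(l+u)/2$ and $\epsilon=(u-l)/4$. If it returns $x$, set $\hat x=x$ and $l=\tau-\epsilon$. Otherwise set $u=\tau+\epsilon$.
> 3. With $\zeta=\zeta(\epsilon_\star)$, run Scan$(\{\hat x\}\times G,\rho,u+10\zeta)$. Commit to a witness $(\hat x,\hat y)$, or to any pair if there is none.

**Theorem 4.** *Let $\nu>0$, $d\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, MaxMinAudit plays $\tilde O(\epsilon_\star^{-2-\bar a})$ duels before committing, and the committed pair has regret $O(\epsilon_\star)$ per step. On the same event, the choice $\epsilon_\star=T^{-1/(2+\bar a)}$ gives*
$$R^{\rm S}(T)=\tilde O\big(T^{\frac{1+\bar a}{2+\bar a}}\big).$$

**Proof Sketch.** Scanning a block of side $r$ visits $r^{-d}$ cells, so the initial queue costs $r_0^{-2d}$ cells. A failed audit exposes a block with bias above $\zeta$, and (1) limits the number of such blocks. Any other split occurs in a block that carries a large part of the best-response graph, and Theorem 3 limits those. The proof is in Appendix C.

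### 5.3 Lower Bounds and Minimax Rates

**Theorem 5.** *Let $T$ be sufficiently large. For every algorithm that outputs $\hat x$ after $T$ duels, there is a skew-symmetric $h$ with $\|h\|_k\le B$ such that*
$$\mathbb E[v^\star-v(\hat x)]\ge cT^{-\frac1{2+a}}.$$
*Likewise, every algorithm has $\mathbb E R^{\rm S}(T)\ge cT^{\frac{1+a}{2+a}}$ for some such $h$. Both bounds hold even under the promise that some action is beaten by no other, that is, $v^\star=0$.*

**Corollary 6.** *The minimax expected Stackelberg regret is as follows.*

| Regime | Minimax regret |
|---|---|
| $\nu\le\min\{2,d/2\}$ | $\tilde\Theta\big(T^{(\nu+d)/(2\nu+d)}\big)$ |
| $d\le4$ and $\nu\ge d/2$ | $\tilde\Theta\big(T^{(2\nu+5d)/(4\nu+6d)}\big)$ |
| $d\ge5$ and $\nu>2$ | upper and lower exponents of $T$ differ by at most $1/(16d)$ |

*If $2<\nu<d(d-2)/4$, it is polynomially larger than both displayed rates.*

In the first regime, the whole game is no harder than maximizing one Matérn-$\nu$ function on $\mathcal X$. In the second, the difficulty is that almost every action may have its own hidden rival. The last statement comes from payoffs whose best responses trace a long, thin valley.

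**Proposition 7.** *If all duels are chosen before any outcome is observed, the worst-case value of $\mathbb E[v^\star-v(\hat x)]$ is at least $cT^{-1/(2+2d/\nu)}$.*

These results are proved in Appendix D.

**Comparison to Prior Work.** Theorem 4 lowers the exponent from $2d/\nu$ to $\bar a$. For example, when $d=4$ and $\nu=3/2$, the number of samples drops from $\epsilon^{-22/3}$ to the optimal $\epsilon^{-14/3}$. The proof never uses skew-symmetry. With sample means in Estimate, it therefore also covers the max-min problem of Bogunovic et al. (2018) on $\mathcal X\times\mathcal X$ under sub-Gaussian noise. Proposition 7 marks a further difference from single-agent optimization, where a non-adaptive design already has near-optimal simple regret (Vakili et al., 2021a).

## 6 Conclusion

We studied the Stackelberg game behind MaxMinLCB as a learning problem of its own. For Matérn payoffs it is strictly easier than estimating the payoff, and we found its minimax rate whenever $d\le4$ or $\nu\le2$. The exact exponent for $d\ge5$ and $\nu>2$ remains open. Our algorithm runs in time polynomial in $T$ for fixed $d$ and $\nu$, but it is designed for analysis and we have not evaluated it empirically.

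## A Proofs for Row-wise Confidence Bounds

We use the Bramble–Hilbert lemma for integer or fractional order (Dupont and Scott, 1980), combined with Sobolev embedding in dimension $2d$ and scaling. For each cell $Q$ of side $r$, it gives a polynomial $p_Q\in\Pi$ with
$$\sup_Q|\partial^\beta(h-p_Q)|\le r^{\nu-|\beta|}E(Q)\quad\text{for }|\beta|<\nu,\qquad E(Q)=C|h|_{H^m(Q)}.\tag{3}$$
The squared seminorm is an integral over $Q$, or over $Q\times Q$ if $m$ is fractional. Hence $\sum_QE(Q)^2\le C$ for every family of non-overlapping cells.

*Proof of Proposition 1.* Every cell above $I'$ lies in a cell above $I$, which gives monotonicity. By (3), $\eta(I)^2\le(D+1)^2r^{2\nu}\sum_JE(I\times J)^2$. Summing over $I$ gives (1). ∎

*Proof of Proposition 2.* The points $z_i$ exist. Among the evaluation functionals on $\Pi$ at points of $A\cap Q$, take a basis of their span with maximal volume and apply Cramer's rule.

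At most $T$ batches start within the horizon. The function $s^{-1}$ is $\kappa$-Lipschitz on $[s(-B),s(B)]$. Hoeffding's inequality, applied conditionally on the past of each batch, therefore gives $|\hat h_i-h(z_i)|\le\xi/D$ for all batches with probability at least $1-\delta$. For any $p\in\Pi$,
$$\hat h(z)-h(z)=\sum_ic_i(z)\big(\hat h_i-h(z_i)\big)+\sum_ic_i(z)(h-p)(z_i)-(h-p)(z).$$
Taking the best approximation $p$ on $Q$ gives (2). ∎

## B Proofs for the Best-Response Graph

**Lemma 8 (Sharing responses).** *Let $U\subset[0,1]^d$ and $W$ be finite sets, and let $0<\sigma\le1$ and $0<\alpha\le2$. Suppose that $F:U\times W\to\mathbb R$ and $g:U\times W\to\mathbb R^d$ satisfy $|g|\le L$ and*
$$|F(u',w)-F(u,w)-g(u,w)\cdot(u'-u)|\le L\max\{|u-u'|,\sigma\}^\alpha.$$
*Then $U$ splits into $O(\sigma^{-d})$ classes of diameter at most $2\sigma$. Each class has a single $w$ with $F(u,w)\le\min_WF(u,\cdot)+3L\sigma^\alpha$ for all its members $u$.*

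*Proof.* Let $w_u$ minimize $F(u,\cdot)$. Set $\theta=\sigma^{2-\alpha}/(4L)$ and $\pi(u)=u-\theta g(u,w_u)$, which lies in $[-\frac14,\frac54]^d$. Partition this cube into $O(\sigma^{-d})$ sets of diameter at most $\sigma$, and take their preimages under $\pi$ as the classes.

For $u,u'$ in one class, write $\ell=|u-u'|$ and
$$\Delta=[F(u',w_u)-F(u',w_{u'})]+[F(u,w_{u'})-F(u,w_u)].$$
Both brackets are nonnegative. Applying the hypothesis twice, and then $|\pi(u)-\pi(u')|\le\sigma$, gives
$$\begin{aligned}\Delta&\le\big(g(u,w_u)-g(u',w_{u'})\big)\cdot(u'-u)+2L\max\{\ell,\sigma\}^\alpha\\&\le4L\sigma^{\alpha-2}(\sigma\ell-\ell^2)+2L\max\{\ell,\sigma\}^\alpha.\end{aligned}$$
If $\ell\le\sigma$, this is at most $3L\sigma^\alpha$. If $\ell>\sigma$, then $\ell^\alpha\le\ell^2\sigma^{\alpha-2}$, so $0\le\Delta\le L\sigma^{\alpha-2}(4\sigma\ell-2\ell^2)$. This forces $\ell\le2\sigma$ and $\Delta\le2L\sigma^\alpha$. Hence $w_u$ serves the whole class. ∎

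The next lemma is the cellular form of the Yomdin–Gromov lemma.

**Lemma 9 (Binyamini and Novikov, 2021).** *Every bounded semialgebraic set $V\subset\mathbb R^N$ is the union of the images of finitely many $C^2$ maps $\phi:\Omega\to V$ with bounded derivatives up to order two. Each domain $\Omega$ is a product of $N$ factors, each equal to $(0,1)$ or $\{0\}$. The $i$-th coordinate of $\phi$ depends only on the first $i$ variables and is strictly increasing in the $i$-th.*

*Proof of Theorem 3.* There are only finitely many families of cells of side $\rho$. It therefore suffices to treat an arbitrary finite set of rows, with a bound independent of that set. Fix a best response $y(x)$ for each row.

**Step 1: the case $\nu\le2$.** Let $g=\nabla_xh$ if $\nu>1$, and $g=0$ otherwise. In both cases $g$ is bounded. Extend $h$ to $H^m(\mathbb R^{2d})$ and let $\ell=|x-x'|$. Fourier inversion and the Cauchy–Schwarz inequality give
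$$|h(x',y)-h(x,y)-g(x,y)\cdot(x'-x)|^2\le C\int_0^\infty\frac{\Theta(\ell\omega)^2\,\omega^{2d-1}}{(1+\omega^2)^{\nu+d}}\,d\omega\le C\ell^{2\nu}\log(e+1/\ell).$$
Here $\Theta(z)=\min\{1,z\}$ if $\nu\le1$, and $\Theta(z)=\min\{z,z^2\}$ otherwise. The last inequality follows by splitting the integral at $\omega=1/\ell$.

Thus Lemma 8 applies with $F=h$, with $W$ the set of chosen best responses, $\alpha=\nu$ and $L=C\log(e+1/\sigma)$. Take $\sigma=c(\zeta/\log(e/\zeta))^{1/\nu}$, with $c$ so small that $\sigma\le\rho$ and $3L\sigma^\nu\le\zeta/2$. Each class, paired with its common response, meets $O(1)$ fine cells. The total is $\tilde O(\zeta^{-d/\nu})$.

**Step 2: a partition for $\nu>2$.** Starting from $\mathcal X^2$, subdivide a cell $Q$ of side $r>\rho$ whenever $E(Q)>(\rho/r)^{\nu-2}$. Since $\sum_Q E(Q)^2\le C$ at each scale, the number of leaves of side $r$ is at most
$$C\min\{r^{-2d},(r/\rho)^{2\nu-4}\}.$$
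Assign each row to a leaf that contains $(x,y(x))$. Step 3 shows that $O((r/\rho)^d)$ fine cells suffice for the rows assigned to a leaf of side $r$.

The two terms in the minimum agree at $r=\lambda:=\rho^{(\nu-2)/(\nu-2+d)}$. Summing over dyadic $r$, the total number of cells is at most
$$C\sum_{r\ge\lambda}(r\rho)^{-d}+C\sum_{r<\lambda}(r/\rho)^{2\nu-4+d}\le C(\lambda\rho)^{-d}\le C\zeta^{-\bar b}.$$

**Step 3: one leaf.** A leaf of side $\rho$ covers itself. For a leaf $Q$ of side $r>\rho$, we have $r^\nu E(Q)\le\Lambda:=\zeta(r/\rho)^2$. Rescale $Q$ to the unit cube. By (3), we can write $h=\Lambda(p+e)$, where $p\in\Pi$ and all derivatives of $e$ of order at most two are bounded by one.

The polynomial $p$ may be very large, so we need charts that are uniform in $p$. Fix a semialgebraic bijection $\vartheta\mapsto p_\vartheta$ from $(0,1)^D$ onto $\Pi$. Apply Lemma 9, with the coordinates in the displayed order, to
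$$V=\Big\{(\vartheta,x,y,q):\ x,y\in[0,1]^d,\ \ q=p_\vartheta(x,y)-\min_{y'\in[0,1]^d}p_\vartheta(x,y')\le2\Big\}.$$
This set is bounded and semialgebraic, and it depends only on $d$ and $\nu$.

In each chart that meets the fiber $p_\vartheta=p$, this condition fixes the first $D$ variables. Call the next $d$ variables $u$ and the remaining ones $w$. The fiber is then covered by $O(1)$ maps
$$(u,w)\mapsto\big(X(u),\,Y(u,w),\,q(u,w)\big)$$
on product domains, with $C^2$ norms $O(1)$.

For a row assigned to $Q$, the response $y(x)$ minimizes $(p+e)(x,\cdot)$, and $|e|\le1$. So $q\le2$ at $(x,y(x))$, and this pair lies in one of the charts. Choose such a chart and a preimage $(u,w)$ for each row. In a fixed chart, let $U$ and $W$ collect the chosen values of $u$ and $w$, and set
$$F(u,w)=q(u,w)+e\big(X(u),Y(u,w)\big).$$
The function $F$ has $C^2$ norm $O(1)$ on a convex domain. Moreover, $h(X(u),Y(u,w))-\Lambda F(u,w)$ does not depend on $w$.

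Apply Lemma 8 with $g=\nabla_uF$, $\alpha=2$, $L=O(1)$ and $\sigma=c\rho/r$. For small $c$, the common $w$ of a class gives each row $X(u)$ a response $Y(u,w)$ that is optimal up to $3L\Lambda\sigma^2\le\zeta/2$. The resulting pairs of one class have diameter $O(r\sigma)=O(\rho)$ in the original coordinates, so they meet $O(1)$ fine cells. There are $O((r/\rho)^d)$ classes. ∎

## C Proof of the Regret Bound

In this section, $v$ and $v^\star$ refer to the game restricted to $G\times G$. This changes the regret by $O(1/T)$ per step. We work on the event of Proposition 2. If the horizon interrupts the algorithm, we continue it with exact values for the purpose of analysis, which can only increase its cost.

**Lemma 10 (Scan).** *Suppose that the rows of $A$ lie in blocks of side $r$ with bias at most $\eta$, and that $|\tau|\le C$. Let $v_A(x)$ be the minimum of $h$ over the pairs of row $x$ in the initial set $A$.*

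*(a) A pair present at the start of level $\xi$ has $h(x,y)\le\tau+C\xi+\eta$ and $v_A(x)\ge\tau-C\xi-\eta$.*

*(b) A witness recorded at level $\xi$ has $h(x,y)\le\tau-\xi+\eta$. A passing row has $v_A(x)\ge\tau-8\zeta-\eta$.*

*(c) If $\eta\le\zeta$ and $x$ is refuted, then every initial pair with $h(x,y)\le v_A(x)+\zeta$ is a witness.*

*Proof.* By (2), a pair deleted in line 3 has $h\ge\tau-\eta$. If a row survives level $\xi$, its pairs present at that level have $h\ge\tau-8\xi-\eta$, and hence $v_A(x)\ge\tau-8\xi-\eta$. A pair that survives level $\xi$ has $h\le\tau+3\xi+\eta$.

Applied at level $2\xi$, these facts give (a) for $\xi<1$. For $\xi=1$, part (a) follows from boundedness. Applied at level $\zeta$, they give the second claim of (b). The first claim of (b) is immediate from (2).

For (c), the estimation error at each level $\xi'$ is at most $2\xi'$. If $x$ is refuted at level $\xi$, then $v_A(x)\le\tau-5\xi$, so the given pair has $h\le\tau-4\xi$. It therefore was not deleted at an earlier level, and at level $\xi$ it has $\hat h\le\tau-2\xi$. ∎

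**Lemma 11 (Test).** *Suppose $|\tau-v^\star|\le2\epsilon$. Then Test$(\tau,\epsilon)$ terminates. If it returns $x$, then $v(x)\ge\tau-\epsilon$. If it returns "none", then $v^\star\le\tau+\epsilon$. It plays $\tilde O(\epsilon^{-2-\bar a})$ duels and incurs regret $\tilde O(\epsilon^{-1-\bar a})$.*

*Proof.* Call a block *light* if $\eta(I)\le\zeta$, and *heavy* otherwise. Blocks of side $\rho$ are light, and so are all sub-blocks of a light block.

Take the family of Theorem 3. Rounding each response within its cell shows that, for every $x\in G$, the family contains a grid pair with $h(x,y)\le v(x)+\zeta$. Let $N$ be the size of the family, and let $N_I$ be the number of its cells above $I$.

**Step 1: why blocks are split.** There are three possibilities.

- *The Leader audit fails at index $\ell$.* Let $I=I_0\supset I_1\supset\cdots$ be the blocks containing $x$. Suppose $I_{\ell-1}$ were light. By Lemma 10(b), the preceding pass would give $v(x)\ge\tau-10\ell\zeta+\zeta$, while the refutation would give $v(x)\le\tau-10\ell\zeta$. Hence $I_0,\dots,I_{\ell-1}$ are all heavy.
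- *A row passes the Follower audit.* Its witness then has $h\ge\tau+\zeta$. In a light block all witnesses have $h\le\tau$, so $I$ is heavy.
- *The greedy cover is too large.* If $I$ is light, Lemma 10(c) shows that the $N_I$ cells contain a witness for every row. Greedy set cover then uses at most $N_I(1+\log|G|)$ cells. So either $I$ is heavy or $N_I>r^{-d}$.

A block of side $\rho$ is light and has only $\rho^{-d}$ cells above it. It is therefore never split, and the test terminates.

**Step 2: correctness.** A returned row has passed a scan at side $\rho$, so
$$v(x)\ge\tau-10\zeta\log_2(1/\rho)-9\zeta\ge\tau-\epsilon.$$
Every row of a discarded block was refuted at side $\rho$, so it has $v(x)\le\tau+10\zeta\le\tau+\epsilon$.

**Step 3: the cost of one scan.** Charge the scans in lines 1 and 3 of Algorithm 2 to $I$, and the $\ell$-th scan in line 2 to $I_\ell$. We claim that a pair played at level $\xi$ of a scan charged to $I'$ has regret $O(\epsilon+\xi+\eta(I'))$.

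All thresholds are within $3\epsilon$ of $v^\star$. In lines 1 and 2 we have $v_A=v$, so the claim follows from Lemma 10(a).

In line 3 each row has a single pair, so Lemma 10(a) gives $|h(x,y)-\tau|\le C\xi$. This pair was recorded as a witness at some level $\xi'$ of the scan in line 1. By Lemma 10(b), $\xi'\le C\xi+\eta(I)$. Lemma 10(a), applied to that earlier scan, now gives $v(x)\ge\tau-C(\xi+\eta(I))$. This proves the claim.

A scan charged to a block $I'$ of side $r$ visits $\tilde O(r^{-d})$ cells per level. It plays $\tilde O(\xi^{-2})$ duels in each cell at level $\xi$. Define the weight
$$\mu(I')=r^{-d}\big(1+\eta(I')/\zeta\big).$$
Since $\epsilon=\tilde O(\zeta)$, the scan uses $\tilde O(\mu(I')/\zeta^2)$ duels and incurs regret $\tilde O(\mu(I')/\zeta)$.

**Step 4: summing the weights.** Each block is charged $O(1+\log(1/\rho))$ times, namely at most twice for itself and once for each ancestor. A child has at most $2^d$ times the weight of its parent. By Step 1, every charged block belongs to one of four groups.

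*Blocks of side $r_0$.* By (1) and the Cauchy–Schwarz inequality, their total weight is at most
$$r_0^{-2d}\big(1+Mr_0^{\nu+d/2}/\zeta\big)\le Cr_0^{-2d}.$$

*Children of heavy blocks.* The heavy blocks of side $r\in[\rho,r_0]$ have total weight at most
$$2r^{-d}\sum_I\eta(I)^2/\zeta^2\le2M^2r^{2\nu-d}\zeta^{-2}\le C\big(r_0^{-2d}+\rho^{-d}\big).$$
The last inequality holds because $r^{2\nu-d}$ is monotone in $r$, and $\zeta^2\asymp r_0^{2\nu+d}\asymp\rho^{2\nu}$.

*Children of light blocks with $N_I>r^{-d}$.* Such a parent has weight at most $2N_I$. At each scale these weights sum to at most $2N$.

*The remaining blocks of the one successful Leader audit.* They are light, so their total weight is $O(\rho^{-d})$.

Summing over scales, the total charged weight is $\tilde O(r_0^{-2d}+\rho^{-d}+N)=\tilde O(\zeta^{-\bar a})$. Step 3 now gives both cost bounds. ∎

*Proof of Theorem 4.* By Lemma 11 and induction, $l\le v(\hat x)\le v^\star\le u$ throughout. In particular, every test satisfies $|\tau-v^\star|\le2\epsilon$. Each test multiplies $u-l$ by $3/4$. Together the tests therefore use $\tilde O(\epsilon_\star^{-2-\bar a})$ duels and incur regret $\tilde O(\epsilon_\star^{-1-\bar a})$.

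The row $\hat x$ cannot pass the final scan, because passing would imply $v(\hat x)\ge u+\zeta$. So a witness exists, and it satisfies $h(\hat x,\hat y)\le u+10\zeta$. The committed pair thus has regret $O(\epsilon_\star)$.

The threshold of the final scan is within $2\epsilon_\star$ of $v^\star$. Its cost is bounded as in Step 3, with weight at most $2\rho^{-d}$. Hence $R^{\rm S}(T)=\tilde O(\epsilon_\star^{-1-\bar a}+T\epsilon_\star)$. ∎

## D Proofs for the Lower Bounds

### D.1 Helper Lemmas

We use two standard facts. First, Bernoulli laws with logits $z$ and $z'$ have Kullback–Leibler divergence at most $(z-z')^2/8$. Second, let $r\le1$ and let $g$ be smooth and compactly supported, with $|\partial^\beta g|\le Ar^{-|\beta|}$ for $|\beta|\le\lceil m\rceil$. Interpolation between $L^2$ and $H^{\lceil m\rceil}$ gives
$$\|g\|_{H^m}\le CAr^{-m}\,\mathrm{vol}(\operatorname{supp}g)^{1/2}.\tag{4}$$

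We now turn an arbitrary game into a preference function. Let $\iota_1$ and $\iota_2$ be the increasing affine rescalings of $(-4,4)^d$ onto $(0,\frac13)^d$ and $(\frac13,\frac23)^d$. Fix a smooth $\chi:\mathcal X\to[0,1]$ that is zero on $\iota_1([-1,1]^d)$ and one outside $\iota_1([-2,2]^d)$.

For $g\in C_c^\infty((-4,4)^{2d})$, define $\bar g(\iota_1x,\iota_2y)=g(x,y)$, and $\bar g=0$ elsewhere. With superscripts denoting coordinates, set
$$h_g(x,y)=\bar g(x,y)-\bar g(y,x)+c_0\chi(x)\chi(y)\sin\big(6\pi(x^{(1)}-y^{(1)})\big).$$
This function is skew-symmetric. We fix $c_0$ so small that $\|g\|_{H^m}\le c_0$ implies $\|h_g\|_k\le B$.

**Lemma 12.** *Let $\epsilon\le c_0$. Suppose that $g(x^\circ,\cdot)\ge0$ for some $x^\circ\in[-1,1]^d$, and that $\min_yg(x,y)\le-2\epsilon$ for all $x\in[-2,2]^d\setminus U$. Then $h_g$ has $v^\star=0$, and $v\le-\epsilon$ outside $\iota_1(U)$.*

*Proof.* Choose $y^{(1)}\in[\frac23,1]$ so that the sine equals $-1$. This shows that $v(x)\le-c_0\chi(x)$ for every $x$, which settles all $x\notin\iota_1([-2,2]^d)$. For $x\in\iota_1([-2,2]^d\setminus U)$ we also have $v(x)\le-2\epsilon+c_0\chi(x)$. Averaging the two bounds gives $v(x)\le-\epsilon$. Finally, $h_g(\iota_1x^\circ,\cdot)\ge0$, so $v^\star=0$. ∎

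Below, $\psi:\mathbb R^d\to[0,1]$ is smooth, equals one on $[-\frac12,\frac12]^d$, and is supported in $(-\frac34,\frac34)^d$. The function $\varphi:\mathbb R^d\to[0,1]$ is smooth, equals one where $1\le|x|_\infty\le3$, and is supported where $\frac12<|x|_\infty<\frac72$.

### D.2 Proof of Theorem 5

It suffices to prove the bound on $\hat x$. The cumulative bound then follows by letting $\hat x$ be a uniformly chosen $x_t$, because $\dot s\ge1/\kappa$ on $[-B,B]$.

**Step 1: a hidden rival for every action but one.** Take dyadic $r$ and $S$ with $16r\le S\le1$, and let $\mathcal I=r\mathbb Z^d\cap[-S,S]^d$. Call an index *special* if it lies in $2r\mathbb Z^d\cap[-S/2,S/2]^d$. There are $n\ge9$ special indices, with $n\asymp(S/r)^d$. Their neighborhoods $U_i=i+(-r,r)^d$ are disjoint.

For each special $i$, draw $j(i)$ independently and uniformly from the $K\asymp r^{-d}$ points of $2r\mathbb Z^d\cap[-1,1]^d$. Set $j(i)=0$ for the other indices. Define
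$$g_\bullet(x,y)=-2\epsilon\sum_{i\in\mathcal I}\psi\Big(\frac{x-i}r\Big)\psi\Big(\frac{y-j(i)}r\Big)-2\epsilon\sum_{u\in\{S,2S,4S,\dots,1\}}\varphi(x/u)\,\psi(y/u).$$
For special $i$, obtain $g_i$ by removing the $i$-th term of the first sum.

Then $g_i(i,\cdot)=0$. Every $x\in[-2,2]^d\setminus U_i$ has $\min_yg_i(x,y)\le-2\epsilon$, by the first sum if $|x|_\infty\le S$ and by the second sum otherwise. By (4),
$$\|g_i\|_{H^m}\le C\epsilon\big(\sqrt n\,r^{-\nu}+S^{-\nu}\big).$$
With $\epsilon=cr^\nu/\sqrt n$, the instances are therefore admissible, and Lemma 12 applies with $U=U_i$.

**Step 2: change of measure.** Let $\mathbb P_i$ and $\mathbb P_\bullet$ be the laws of the run under $g_i$ and $g_\bullet$, averaged over $j(\cdot)$. Let $N_i$ count the duels in which either action lies in $\iota_1(U_i)$. Set $n_0=\lceil16T/n\rceil$ and
$$\mathcal E_i=\{N_i\ge n_0\}\cup\{\hat x\in\iota_1(U_i)\}.$$
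Since $\sum_iN_i\le2T$, the average of $\mathbb P_\bullet(\mathcal E_i)$ over special $i$ is at most $\frac18+\frac1n\le\frac14$.

The event $\mathcal E_i$ is determined by the run stopped when $N_i$ reaches $n_0$. Under $g_i$ this run does not depend on $j(i)$, and the $K$ possible supports of the removed term are disjoint. On average over $j(i)$, at most $n_0/K$ of its duels fall in that support, in either order.

By the chain rule, the divergence of the stopped run under $g_i$ from that under $g_\bullet$ is at most $\epsilon^2n_0/(2K)$ on average over $j(\cdot)$. The inequalities of Pinsker and Jensen give
$$\mathbb P_i(\mathcal E_i)\le\mathbb P_\bullet(\mathcal E_i)+\sqrt{\epsilon^2n_0/(4K)}.$$
If $T\le cnK/\epsilon^2$, the square root is at most $\frac14$. Then, on some instance, $\hat x\notin\iota_1(U_i)$ with probability at least $\frac12$, and the expected error is at least $\epsilon/2$.

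For $S=1$ we have $\epsilon\asymp r^{\nu+d/2}$ and $nK\asymp\epsilon^{-4d/(2\nu+d)}$. For $S=16r$ we have $\epsilon\asymp r^\nu$ and $nK\asymp\epsilon^{-d/\nu}$. Taking the largest dyadic $r$ allowed by $T$ proves the bound with the exponents $4d/(2\nu+d)$ and $d/\nu$. This settles the case $\nu\le2$.

**Step 3: a long valley of best responses.** Let $\nu>2$. For small $r$, set $\epsilon=cr^\nu$ and $\lambda=r^{(\nu-2)/m}$, so that $\lambda\ge2r$. Define
$$g_\bullet(x,y)=2\epsilon\,\psi(x/4)\,\psi(y)\Big[r^{-2}\sum_{\ell=1}^d\sin^2\big(\pi(x^{(\ell)}/\lambda-y^{(\ell)})\big)-1\Big].$$
By (4), its norm is at most $C\epsilon r^{-2}\lambda^{-m}=Cc$. We have $g_\bullet\ge-2\epsilon$. For every $x\in[-2,2]^d$, equality holds at a point $y\in[-\frac12,\frac12]^d$ congruent to $x/\lambda$ modulo $\mathbb Z^d$.

Take $i\in\mathbb Z^d$ with $|\lambda i|_\infty\le\frac12$, and $j\in2r\mathbb Z^d\cap[-\frac18,\frac18]^d$. Set $x_{ij}=\lambda(i+j)$ and
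$$g_{ij}(x,y)=g_\bullet(x,y)+2\epsilon\,\psi\Big(\frac{x-x_{ij}}r\Big)\psi\Big(\frac{y-j}r\Big).$$
The added bump has norm at most $C\epsilon r^{-\nu}=Cc$, so $g_{ij}$ is admissible for small $c$.

Suppose $g_\bullet(x_{ij},y)<0$. Then $|y-j|_\infty<\frac78$, and each coordinate of $y-j$ is within $r/2$ of an integer. For $r\le\frac14$ this forces $|y-j|_\infty<r/2$, where the bump equals $2\epsilon$. Hence $g_{ij}(x_{ij},\cdot)\ge0$, and Lemma 12 applies with $U_{ij}=x_{ij}+(-r,r)^d$.

There are $n'\asymp(\lambda r)^{-d}\asymp\epsilon^{-b}$ such instances, and their bumps have disjoint supports. The points $x_{ij}$ are $2\lambda r$-separated. Any given point therefore lies in $O(\lambda^{-d})$ of the sets $U_{ij}$, which is a fraction $O(r^d)$ of them. Comparing each instance with $g_\bullet$ by the chain rule and Pinsker's inequality gives
$$\frac1{n'}\sum_{i,j}\mathbb P_{ij}\big(\hat x\in\iota_1(U_{ij})\big)\le Cr^d+\sqrt{\frac{\epsilon^2T}{4n'}}.$$
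This is at most $\frac12$ when $r$ is small and $T\le c\epsilon^{-2-b}$. The bound with exponent $b$ follows. ∎

### D.3 Proofs of Corollary 6 and Proposition 7

*Proof of Corollary 6.* Combine Theorem 5 with Theorem 4 for $\delta=1/T$. If $\nu\le2$, then $b=\bar b=d/\nu$. This is at least $4d/(2\nu+d)$ exactly when $\nu\le d/2$. If $\nu>2$, then $b>d/\nu$, and clearing denominators gives
$$\bar b\le\frac{4d}{2\nu+d}\iff d\le4,\qquad\qquad b>\frac{4d}{2\nu+d}\iff4\nu<d(d-2).$$
This proves the first two rows of the table and the last statement.

For the third row, note that $\bar a-a\le\bar b-b\le2d/(\nu+d)^2$. The two exponents of $T$ therefore differ by at most
$$\frac{\bar a-a}{(2+d/\nu)^2}\le\frac{2d\nu^2}{(\nu+d)^2(2\nu+d)^2}\le\frac1{16d},$$
where we used $(\nu+d)(2\nu+d)\ge(3+2\sqrt2)\nu d$. ∎

*Proof of Proposition 7.* Use the instances of Step 1 in Appendix D.2, with $S=16r$ and $\epsilon\asymp r^\nu$. Translate them in $x$ by a uniformly random $x_0\in32r\mathbb Z^d\cap[-\frac14,\frac14]^d$. Lemma 12 still applies.

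The term removed in $g_i$ now has of order $r^{-2d}$ disjoint, equally likely positions, and the design is independent of them. So $O(Tr^{2d})$ duels fall in its support in expectation. If $\epsilon^2Tr^{2d}\le c$, the joint laws of $(x_0,j(\cdot),\hat x)$ under $\mathbb P_i$ and $\mathbb P_\bullet$ are within $\frac14$ in total variation.

The $n\ge9$ events $\{\hat x\in\iota_1(x_0+U_i)\}$ are disjoint. Hence the average success probability is at most $\frac19+\frac14<\frac12$. Taking $r\asymp T^{-1/(2\nu+2d)}$ completes the proof. ∎
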